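\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\tri}{\triangle}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\pf}{\noindent{\it Proof: }}

\begin{document}
\title{A Phase Rule for the Critical\\ Exponential Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Random Energy Model with exponential type energies of index $\al\geq1$ is
studied at its critical temperature, with independent samples for different
system sizes. Almost surely, the limit points of the Gibbs' distributions are
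exactly the mixtures of the uniform distribution with at most one point mass if
$\al=1$, and with at most two if $\al>1$, which includes the Gaussian case. Along
the critical surface of an external field of period $d$, the fields at which this
number becomes $k$ have Hausdorff dimension $d-k+2$ if $\al>1$ and
$2\leq k\leq d+2$, and $d-2k+2$ if $\al=1$ and $1\leq k\leq d/2+1$. There is no
field at which the Gibbs' distributions converge.
\end{abstract}

\section{Introduction}

Jana$^{\cite{J}}$ studied Derrida's$^{\cite{D}}$ Random Energy Model (REM) for
energies with density proportional to $\exp(-|x|^\al/\al N^{\al-1})$, $\al\geq1$.
This family contains the double exponential law ($\al=1$) and the Gaussian law
($\al=2$). In these two cases he showed that, at high temperature, the marginals of
the Gibbs' distribution converge almost surely to uniform ones. For $\al=1$ he also
found the Poisson-Dirichlet limit at low temperature. We ask about the temperature
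in between. What are the almost sure limit points there? Can they be changed, or can
convergence be obtained, by choosing an external field after looking at the sample?

At the Gaussian critical point, Bovier, Kurkova and L\"owe$^{\cite{BKL}}$ proved that
the partition function divided by its mean tends to $\frac12$ in probability. Ben
Arous, Bogachev and Molchanov$^{\cite{BBM}}$ extended this to tails of index
$\al>1$. Bovier and Kurkova$^{\cite{BK}}$ showed that the critical Gaussian Gibbs'
distribution tends to the uniform one in probability. They remarked that, by a result
of Galves, Mart\'{\i}nez and Picco$^{\cite{GMP}}$, the convergence is not almost sure.
Monthus and Garel$^{\cite{MG}}$ argued, by scaling and simulation, that a fraction of
order $N^{-1/2}$ of the critical samples is frozen. Thus the model has chaotic size
dependence in the sense of Newman and Stein$^{\cite{NS}}$. To our knowledge the limit
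points have not been identified for any $\al$, and exceptional fields have not been
considered.

Suppose that the samples for different $N$ are independent. We show that the limit
points are exactly the mixtures of the uniform distribution with at most one atom if
$\al=1$, and with at most two atoms if $\al>1$ (Theorem 3.1). Next we add an external
field with $d$ components and move along the critical surface. More atoms then appear
at exceptional fields. For $\al>1$ and $2\leq k\leq d+2$, the fields with $k$ atoms
form a dense set of Hausdorff dimension
$$d-k+2,$$
and no field has more than $d+2$ atoms. The formula has the form of Gibbs' phase rule.
For $\al=1$ each atom costs two dimensions instead of one (Theorem 3.2). Both theorems
also hold when all the systems are built from a single i.i.d.\ family.

In the other direction, for independent samples, no choice of field removes the atoms,
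and we compute how small they can be made (Theorem 4.1). For instance, take the double
exponential model in a uniform field. Almost surely, at every field, the upper limit of
the largest Gibbs' weight is at least $2/(2+\log2)=0.7426\ldots$, and this constant is
best possible.

We first prove a trimmed strong law that is uniform in the field. Trimming is a
classical idea$^{\cite{DV,M}}$. The exceptional fields are analogous to the fast
points of Brownian motion$^{\cite{OT}}$, and we bound their dimension from below with a
theorem of Durand$^{\cite{Du}}$. The last section uses the first and second moment
methods for Dvoretzky's random covering problem$^{\cite{K}}$.

\section{Partition function}

Fix $\al\geq1$ and an integer $d\geq1$. Let
$\{H_N(\si):\si\in\Si_N=\{-1,1\}^N\}$ be i.i.d.\ with density
$$\phi_N(x)=C_{\al,N}\,e^{-\frac{|x|^\al}{\al N^{\al-1}}},\qquad
C_{\al,N}=\frac{1}{2\Gamma(1/\al)}\Big(\frac{\al}{N}\Big)^{\frac{\al-1}{\al}}.$$
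All these variables are defined on one probability space. In this section their joint
law over different $N$ is arbitrary.

A {\em field} is a vector $h\in\RR^d$, extended periodically by $h_{i+d}=h_i$. Let
$\la_h$ be the product probability on $\Si=\{-1,1\}^\infty$ whose $i$-th coordinate has
mean $\tanh h_i$, and let $\la_h^N$ be its marginal on $\Si_N$. Put
$$s(h)=\frac1d\sum_{j=1}^d\big(\log(2\cosh h_j)-h_j\tanh h_j\big),\qquad
\be(h)=(\al s(h))^{\frac{\al-1}{\al}}.$$
Here $s(h)\in(0,\log2]$ is the entropy per spin of $\la_h$, and $\be(h)$ is the critical
inverse temperature. For $\al>1$ it is the point where the high temperature entropy
$s(h)-\be^{\al/(\al-1)}/\al$ vanishes. For $\al=1$ it is the point where
$\EE e^{-\be H_N}$ becomes infinite. The Gibbs' distribution is
$$G_{N,h}(\si)=\frac{1}{Z_N(h)}\exp\Big(-\be(h)H_N(\si)+\sum_{i\leq N}h_i\si_i\Big).$$
The case $h=0$ is the model of Jana$^{\cite{J}}$ at its transition point. We regard
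$G_{N,h}$ as a measure on $\Si$ by identifying $\si$ with $(\si,1,1,\ldots)$. Weak
convergence then means convergence of all finite marginals.

The following numbers are used throughout:
$$\ell=\begin{cases}1&\text{if }\al=1\\ 2&\text{if }\al>1,\end{cases}\qquad
p_N=N^{-1/\ell},\qquad F_k=d+2-\frac{2k}{\ell}.$$
Let $K$ be the largest integer $k$ with $F_k\geq0$.

The letter $B$ denotes an arbitrary closed cube in $\RR^d$. Estimates are for all large
$N$, and estimates and limits are uniform over fields in $B$ (hence in any bounded set).
Positive constants $c,C$ may depend on $B$ and on other fixed parameters, but not on $N$,
$\si$ or the field. A {\em cylinder} is a subset of $\Si$ obtained by fixing finitely many
coordinates, possibly none.

Let $D_h(\si)\in\RR^d$ have $j$-th coordinate $\sum(\si_i-\tanh h_j)$, where the sum is
over $i\leq N$ with $i\equiv j \pmod d$. Then $\nabla_h\log\la_h^N(\si)=D_h(\si)$, and
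\begin{gather}
-\log\la_h^N(\si)=Ns(h)-h\cdot D_h(\si)+O(1),\label{ent}\\
cN|h-h'|\leq|D_h(\si)-D_{h'}(\si)|\leq N|h-h'|,\label{sep}\\
\la_h^N\big(|D_h|>y\sqrt N\big)\leq Ce^{-cy^2},\qquad y\geq0.\label{hoef}
\end{gather}
The last line is Hoeffding's inequality. Moreover, if $h_N\to h$ and $A$ is a cylinder,
then under $\la_{h_N}(\,\cdot\,|A)$ the vector $D_{h_N}/\sqrt N$ converges in law to a
centered Gaussian vector. Its coordinates are independent, with variances
$1/(d\cosh^2h_j)$.

We now normalize the Boltzmann weights. For $\al=1$, put $a_N(h)=Ns(h)/2$ and
$\nu(h)=1/s(h)$. For $\al>1$, put
\begin{gather*}
v_0(h)=\frac{\al s(h)}{\al-1},\qquad
v(h)=v_0(h)+\frac1d\sum_{j=1}^d\frac{h_j^2}{\cosh^2h_j},\\
a_N(h)=\frac{C_{\al,N}\sqrt{2\pi Nv_0(h)}}{2\be(h)}\,e^{(\al-1)Ns(h)},\qquad
\nu(h)=\sqrt{\frac{2}{\pi v(h)}}.
\end{gather*}
In both cases, for a cylinder $A$ and $\ep>0$, define
$$X_h(\si)=\frac{\la_h^N(\si)\,e^{-\be(h)H_N(\si)}}{a_N(h)},\qquad
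S_h(A,\ep)=\sum_{\si\in A\cap\Si_N}X_h(\si)\mathbf 1_{\{X_h(\si)\leq\ep\}}.$$
The dependence on $N$ is suppressed. Thus $G_{N,h}$ is proportional to $X_h$, and
$Z_N(h)$ is a nonrandom multiple of $\sum_\si X_h(\si)$.

\begin{Prop}
Write the density of $X_h(\si)$ on $(0,\infty)$ as
$\la_h^N(\si)\gamma_{h,\si}(x)x^{-2}$.
\begin{itemize}
\item[(a)] $\gamma_{h,\si}(x)\leq Cp_N$ for all $x>0$.
\item[(b)] For fixed $R$, $\gamma_{h,\si}(x)\geq cp_N$ whenever $|D_h(\si)|\leq R\sqrt N$
and $|\log x|\leq R$.
\item[(c)] For fixed $x$, $p_N^{-1}\sum_\si\la_h^N(\si)\gamma_{h,\si}(x)\to\nu(h)$.
\item[(d)] For fixed $A$ and $\ep$, $\EE S_h(A,\ep)\to\la_h(A)$.
\item[(e)] With $r=|h-h'|$,
$$|\log X_{h'}(\si)-\log X_h(\si)|\leq
Cr\big(|D_h(\si)|+|\log X_h(\si)|+Nr+\sqrt N\big).$$
\end{itemize}
\end{Prop}

\pf We treat $\al=1$ here and $\al>1$ in the appendix. The density of $e^{-H_N}$ is
$\frac12\min(1,y^{-2})$, $y>0$. So, with $\la=\la_h^N(\si)$,
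$$\gamma_{h,\si}(x)=\frac{1}{Ns}\min\big\{1,(a_Nx/\la)^2\big\}.$$
Since $\la\leq1$ and $a_N\to\infty$, this gives (a), (b) and (c). By (\ref{ent}),
$$\EE X_h(\si)\mathbf 1_{\{X_h(\si)\leq\ep\}}
=\frac{\la}{Ns}\Big(\frac12+\log\frac{\ep a_N}{\la}\Big)
=\la\Big(1-\frac{h\cdot D_h(\si)}{Ns}+o(1)\Big),$$
and (\ref{hoef}) gives (d). Finally $\nabla_h\log X_h=D_h-\nabla s/s$. Integrating this
from $h$ to $h'$ and using (\ref{sep}) gives (e).\\

We shall often use the following consequence of (a):
\begin{equation}\label{tail}
\PP(X_h(\si)>x)\leq Cp_N\la_h^N(\si)/x,\qquad x>0.
\end{equation}

\begin{Prop}
Given $\de>0$, there is $\ep_0>0$ such that for every $0<\ep\leq\ep_0$ and every cylinder $A$,
$$\PP\Big(\sup_{h\in B}|S_h(A,\ep)-\la_h(A)|>\de\Big)=O(N^{-2}).$$
\end{Prop}

\pf If $S$ is a sum of independent variables with values in $[0,\ep]$, Bennett's
inequality gives $\PP(|S-\EE S|>y)\leq2(e\,{\rm var}(S)/\ep y)^{y/\ep}$. By Proposition
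2.1(a), ${\rm var}(S_h(A,\ep))\leq C\ep p_N$. Hence
$$\PP\big(|S_h(A,\ep)-\EE S_h(A,\ep)|>\de/2\big)\leq2(Cp_N)^{\de/(2\ep)}.$$
Choose $\ep_0$ so small that this is $O(N^{-2d-2})$ for $\ep\leq2\ep_0$. Given
$\ep\leq\ep_0$, apply the bound at the levels $\ep/2$ and $2\ep$, at each of the
$O(N^{2d})$ points of an $N^{-2}$-net in $B$.

For large $C$, the event $\max_\si|H_N(\si)|\leq CN$ has probability at least $1-e^{-N}$.
On this event $|\log X_h(\si)|=O(N)$. So Proposition 2.1(e) gives
$X_{h'}(\si)/X_h(\si)=1+O(1/N)$ for all $\si$ when $|h-h'|\leq N^{-2}$. Then
$$(1-o(1))S_h(A,\ep/2)\leq S_{h'}(A,\ep)\leq(1+o(1))S_h(A,2\ep).$$
The assertion follows from Proposition 2.1(d) and the continuity of $\la_h(A)$.\\

Call $\si$ {\em $\ep$-heavy at $h$} if $X_h(\si)>\ep$. Call it $\ep$-heavy {\em on} a set
of fields if it is $\ep$-heavy at some point of that set.

\begin{Prop}
Fix $\ep>0$, and let $\tri$ be a ball of radius $N^{-1/2}$ with center $h\in B$. The
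probability that at least $k$ configurations are $\ep$-heavy on $\tri$ is at most $(Cp_N)^k$.
\end{Prop}

\pf If $\si$ is $\ep$-heavy on $\tri$, Proposition 2.1(e) gives
$$\log X_h(\si)>\log\ep-CN^{-1/2}\big(|D_h(\si)|+|\log X_h(\si)|+2\sqrt N\big).$$
Once $CN^{-1/2}\leq\frac12$, this implies $\log X_h(\si)>-C'(1+|D_h(\si)|/\sqrt N)$. By
(\ref{tail}) and (\ref{hoef}),
$$\sum_\si\PP(\si\text{ is $\ep$-heavy on }\tri)\leq
Cp_N\sum_\si\la_h^N(\si)e^{C'|D_h(\si)|/\sqrt N}\leq Cp_N.$$
These events are independent. Now sum over all sets of $k$ configurations.\\

Let $E_k$ be the random set of fields $h\in\RR^d$ such that, for some $\ep>0$ and
infinitely many $N$, at least $k$ configurations are $\ep$-heavy at $h$. We write $\dim$
for Hausdorff dimension.

\begin{Prop}
For each fixed $h$, almost surely $h\notin E_{\ell+1}$. Almost surely, $\dim E_k\leq F_k$
for $1\leq k\leq K$, and $E_{K+1}$ is empty.
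\end{Prop}

\pf It is enough to consider rational $\ep$ and countably many cubes $B$. The first
assertion follows from Proposition 2.3, since $\sum p_N^{\ell+1}<\infty$.

For the rest, cover $B$ by $O(N^{d/2})$ balls of radius $N^{-1/2}$. Let $n_N$ count the
balls on which at least $k$ configurations are $\ep$-heavy. If $\theta\geq0$ and
$\theta>F_k$, then
$$\EE\sum_Nn_NN^{-\theta/2}\leq C\sum_NN^{-1+(F_k-\theta)/2}<\infty.$$
So, almost surely, the points lying in infinitely many of these balls form a set of
$\theta$-dimensional Hausdorff measure zero. For $k=K+1$ we may take $\theta=0$, and then
there are only finitely many such balls.\\

Let $\mu^k_{N,h}$ be the measure $\sum_\si X_h(\si)\de_\si$ with its $k$ largest terms
deleted. Ties may be broken in any way.

\begin{theorem}
Almost surely, $\mu^k_{N,h}\Rightarrow\la_h$ for every $k$ and every $h\notin E_{k+1}$. In
particular, almost surely $\mu^K_{N,h}\Rightarrow\la_h$ for all $h\in\RR^d$ simultaneously.
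\end{theorem}

\pf For each cube $B=[-n,n]^d$ and rational $\de>0$, choose $\ep\leq\de$ as in Proposition
2.2. Almost surely, for all these choices and all cylinders $A$, eventually
$|S_h(A,\ep)-\la_h(A)|\leq\de$ on $B$. If $h\in B\setminus E_{k+1}$, then eventually every
$\ep$-heavy configuration is among the deleted ones, so that
$$S_h(A,\ep)-k\ep\leq\mu^k_{N,h}(A)\leq S_h(A,\ep).$$
Thus $\limsup_N|\mu^k_{N,h}(A)-\la_h(A)|\leq(k+1)\de$. Let $\de\to0$.\\

\noindent{\bf Remark 2.1} For $\al=1$ and $h=0$ the theorem says that $Z_N$, less its
largest term, is almost surely asymptotic to $2^{N-1}N\log2$. This special case is a
trimmed strong law of the classical kind$^{\cite{DV,M}}$.

\section{Gibbs' Distribution}

Let $w_N^1(h)\geq w_N^2(h)\geq\cdots$ be the ordered weights of $G_{N,h}$, and put
$$\kappa(h)=\#\{k\geq1:\limsup_Nw_N^k(h)>0\}.$$
Let $\LL(h)$ be the set of weak limit points of $\{G_{N,h}\}$. We compare it with
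$$\MM_k(h)=\Big\{t_0\la_h+\sum_{i=1}^kt_i\de_{\tau_i}:\
t_i\geq0,\ \sum_{i=0}^kt_i=1,\ \tau_i\in\Si\Big\}.$$
The first two propositions hold for any joint law.

\begin{Prop}
Almost surely, for all $h$ and $k\geq1$, $\kappa(h)\geq k$ implies $h\in E_k$. Moreover
$\kappa(h)\leq K$ and $\LL(h)\subseteq\MM_{\kappa(h)}(h)$.
\end{Prop}

\pf By Theorem 2.1, $\liminf_N\sum_\si X_h(\si)\geq1$ for all $h$. This gives the first
assertion, and hence $\kappa(h)\leq K$. If $\si^i$ carries the weight $w_N^i$, then
$$G_{N,h}=\Big(1-\sum_{i\leq K}w_N^i\Big)\frac{\mu^K_{N,h}}{\mu^K_{N,h}(\Si)}
+\sum_{i\leq K}w_N^i\de_{\si^i}.$$
Now use Theorem 2.1, the compactness of $\Si$, and $w_N^i\to0$ for $i>\kappa(h)$.\\

A {\em pattern} $Q$ of length $k$ consists of disjoint cylinders $A_1,\ldots,A_k$ and
nonempty open intervals $I_1,\ldots,I_k$ with positive rational end points. Say that $Q$
{\em occurs at $(N,h)$} if for each $i$ there is $\si^i\in A_i\cap\Si_N$ with
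$X_h(\si^i)\in I_i$. For given $N$ this is an open condition on $h$. Let $W_Q$ be the set of
fields at which $Q$ occurs for infinitely many $N$. Let $W_k$ be the intersection of $W_Q$
over the countably many patterns of length $k$.

\begin{Prop}
Almost surely, every $h\in W_k\setminus E_{k+1}$ has $\kappa(h)=k$ and $\LL(h)=\MM_k(h)$.
\end{Prop}

\pf Proposition 3.1 gives $\kappa(h)\leq k$ and $\LL(h)\subseteq\MM_k(h)$. Take distinct
$\tau_1,\ldots,\tau_k\in\Si$ and positive $x_1,\ldots,x_k$. Using patterns that shrink to
these data, we find a subsequence of sizes and configurations $\si^i\to\tau_i$ with
$X_h(\si^i)\to x_i$. Since $h\notin E_{k+1}$, these configurations eventually carry the $k$
largest weights. By Theorem 2.1, along this subsequence,
$$G_{N,h}\Rightarrow\frac{\la_h+\sum x_i\de_{\tau_i}}{1+\sum x_i},\qquad
w_N^k(h)\to\frac{\min x_i}{1+\sum x_i}>0.$$
Such measures are dense in $\MM_k(h)$, and $\LL(h)$ is closed.\\

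To make patterns occur we need an assumption on the joint law:
\begin{itemize}
\item[(I)] the families $\{H_N(\si):\si_N=-1\}$, $N\geq1$, are independent.
\end{itemize}
This holds for independent samples. It also holds if
$H_N(\si)=N^{(\al-1)/\al}\xi(\si,1,1,\ldots)$ for a single i.i.d.\ family $\xi$ with density
$\phi_1$. The second construction is particularly natural for $\al=1$, where the law of
$H_N$ is the same for all $N$.

\begin{Prop}
Assume (I), and let $Q$ be a pattern of length $k\geq\ell$. There is $b=b(Q,B)>0$ with the
following property. Let $\Lambda_N\subset B$ be nonrandom sets whose points are at least
$N^{-1/2}$ apart, with $\liminf N^{1-k/\ell}\#\Lambda_N>0$. Then almost surely, for
infinitely many $N$, there is $z\in\Lambda_N$ such that
\begin{equation}\label{good}
Q\text{ occurs at }(N,h)\text{ whenever }|h-z|<bN^{-1/2}.
\end{equation}
\end{Prop}

\pf The idea is to use different configurations for different fields. Put
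$$T_z=\{\si\in\Si_N:\si_N=-1,\ |D_z(\si)|<c_0\sqrt N\}.$$
By (\ref{sep}) we can choose $c_0=c_0(B)$ so that the sets $T_z$, $z\in\Lambda_N$, are
disjoint. By the central limit theorem, $\la_z^N(T_z\cap A_i)\geq c$.

Choose closed intervals $I_i'\subset I_i$ of positive length. By Proposition 2.1(b),
$$\PP\big(X_z(\si)\in I_i'\text{ for some }\si\in T_z\cap A_i\big)
\geq1-e^{-cp_N}\geq c'p_N.$$
These events are independent over the pairs $(z,i)$. So the probability that all $k$ of them
happen for some $z\in\Lambda_N$ is at least
$$1-\exp\big(-(c'p_N)^k\#\Lambda_N\big)\geq c/N.$$
By (I) and the second Borel-Cantelli lemma, this happens infinitely often. For the
configurations so obtained, Proposition 2.1(e) gives $|\log X_h(\si)-\log X_z(\si)|\leq Cb$
when $|h-z|<bN^{-1/2}$ and $b\leq1$. For small $b$ the values stay in $I_i$, which is
(\ref{good}).

\begin{theorem}
Assume (I) and fix $h$. Then almost surely $\kappa(h)=\ell$ and $\LL(h)=\MM_\ell(h)$.

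In particular, in zero field the limit points are exactly the mixtures of the uniform
distribution with at most one point mass if $\al=1$, and with at most two point masses if
$\al>1$.
\end{theorem}

\pf Proposition 3.3 with $k=\ell$ and $\Lambda_N=\{h\}$ gives $h\in W_\ell$ almost surely.
Now use Propositions 2.4 and 3.2.\\

\noindent{\bf Remark 3.1} Some assumption on the joint law is necessary. By Propositions 2.2
and 2.3, the distance from $G_{N,h}$ to $\la_h$, in any metric for weak convergence, tends to
zero in probability. Couple the samples so that these distances are nondecreasing functions
of one uniform variable. Then they tend to zero almost surely.\\

To treat all fields together we use the following consequence of Theorems 1 and 2 of
Durand$^{\cite{Du}}$. Here $\tri(z,r)$ is the open ball with center $z$ and radius $r$.

{\em Let $V\subseteq\RR^d$ be nonempty and open, and let $0<F<d$. There is a class of sets,
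closed under countable intersections, each of whose members $W$ satisfies
$\dim(W\cap V)\geq F$. It contains $\limsup_i\tri(z_i,r_i)$ whenever $r_i\to0$ and
$\limsup_i\tri(z_i,r_i^{F/d})$ has full Lebesgue measure in $V$.}

\begin{theorem}
Assume (I). Almost surely the following hold.
\begin{itemize}
\item[(a)] For $\ell\leq k\leq K$ and every nonempty open $V\subseteq\RR^d$, the sets
$$\{h\in V:\kappa(h)=k\}\quad\text{and}\quad\{h\in V:\LL(h)=\MM_k(h)\}$$
are nonempty and have Hausdorff dimension
$$F_k=\begin{cases}d-2k+2&\text{if }\al=1\\ d-k+2&\text{if }\al>1.\end{cases}$$
\item[(b)] For every $h$, $\kappa(h)\leq K$ and $\LL(h)\subseteq\MM_K(h)$. Both are
equalities on a dense $G_\de$ set of fields.
\end{itemize}
\end{theorem}

\pf It is enough to consider open cubes $V$ with rational vertices. Let $B$ be the closure
of $V$.

{\bf Firstly}, we prove (b). The set $\Lambda_N=V\cap N^{-1/2}\mathbf Z^d$ has at least
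$cN^{d/2}\geq cN^{K/\ell-1}$ points. Let $Q$ have length $K$. By Proposition 3.3, for every
$n$ the open set
$$\{h:Q\text{ occurs at }(N,h)\text{ for some }N\geq n\}$$
meets every $V$. By Baire's theorem $W_K$ is a dense $G_\de$. Since $E_{K+1}$ is empty,
Propositions 3.1 and 3.2 give (b).

{\bf Secondly}, we show that $\dim(W_k\cap V)\geq F_k$ when $F_k>0$. For $k=\ell$ we have
$F_k=d$, and $W_\ell$ has full measure by Fubini's theorem and the proof of Theorem 3.1.

So let $0<F_k<d$. Fix $Q$ of length $k$ and put $r_N=bN^{-1/2}$. Consider the pairs $(N,z)$
with $z\in B\cap N^{-1/2}\mathbf Z^d$ for which (\ref{good}) holds. Given $h\in V$, let
$\Lambda_N$ consist of the points of $B\cap N^{-1/2}\mathbf Z^d$ in $\tri(h,r_N^{F_k/d})$. Then
$$\#\Lambda_N\geq cN^{(d-F_k)/2}=cN^{k/\ell-1}.$$
By Proposition 3.3, $h$ almost surely lies in $\tri(z,r_N^{F_k/d})$ for infinitely many of
these pairs. By Fubini's theorem, almost surely this is true for almost every $h\in V$. Thus
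$\limsup\tri(z,r_N)$, which is contained in $W_Q$, belongs to Durand's class. Intersecting
over $Q$ gives the bound.

{\bf Finally}, by Propositions 3.1 and 3.2, both sets in (a) lie between
$(W_k\setminus E_{k+1})\cap V$ and $E_k$. So their dimension is at most $F_k$. If $F_k>0$,
then $E_{k+1}$ is empty or has dimension less than $F_k$, and removing it leaves the lower
bound intact. If $F_k=0$, then $k=K$ and the sets are nonempty by (b).\\

\noindent{\bf Remark 3.2} Consider the Gaussian REM in a uniform field, under (I). At a given
point of the critical line the limit points have up to two atoms. On a random dense set of
dimension zero they have up to three, and nowhere do they have four.

\section{Size of the atoms}

In this section the samples for different $N$ are independent. Write $w_N=w_N^\ell$ and
$w^*(h)=\limsup_Nw_N(h)$. So $w_N$ is the largest Gibbs' weight if $\al=1$ and the second
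largest if $\al>1$. For $0<t<1/\ell$, put $u=(1-t)/t$ and
$$\psi(h,t)=\begin{cases}\dfrac{u}{s(h)}&\text{if }\al=1\\[2ex]
\dfrac{u^2-1-2u\log u}{\pi v(h)}&\text{if }\al>1.\end{cases}$$
This function is continuous, and decreases strictly in $t$ from $\infty$ to $0$.

For $y>0$ let $\Gamma(t,y)=\{x\in(0,\infty)^\ell:\min x_i>t(y+\sum x_i)\}$. Then
\begin{equation}\label{psi}
\frac{\nu(h)^\ell}{\ell!}\int_{\Gamma(t,y)}\prod_i\frac{dx_i}{x_i^2}=y^{-\ell}\psi(h,t).
\end{equation}
To see this, scale to $y=1$. For $\ell=1$ the integral is $u$. For $\ell=2$, half of it is
$$\int_{1/(u-1)}^\infty\Big(\frac1x-\frac{1}{ux-1}\Big)\frac{dx}{x^2}
=\frac{u^2-1}{2}-u\log u.$$

\begin{Prop}
Fix $0<t<1/\ell$ and $0<\eta<\frac12$. Let $\tri_N$ be either $\{h\}$ or the ball of radius
$N^{-1/2-\eta}$ about $h$. Then
$$N\,\PP(w_N>t\text{ throughout }\tri_N)\to\psi(h,t).$$
\end{Prop}

\pf Take $0<\de<\frac12$ with $t+\de<1/\ell$, and take $\ep<t/2$ as in Proposition 2.2. Outside
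an event of probability $o(1/N)$, the following hold.
\begin{itemize}
\item[(i)] $|S_{h'}(\Si,\ep)-1|\leq\de$ for all $h'\in\tri_N$, by Proposition 2.2.
\item[(ii)] At most $\ell$ configurations are $\ep$-heavy on $\tri_N$, by Proposition 2.3.
\item[(iii)] Every $\si$ that is $\ep$-heavy at $h$ has $|D_h(\si)|\leq N^{(1+\eta)/2}$ and
$X_h(\si)\leq e^{\sqrt N}$, by (\ref{hoef}) and (\ref{tail}).
\end{itemize}
For $\si$ as in (iii), Proposition 2.1(e) shows that $X_{h'}(\si)/X_h(\si)\to1$ uniformly
over $h'\in\tri_N$.

Let $J(t,y)$ count the sets of $\ell$ configurations whose $X_h$-values lie in $\Gamma(t,y)$.
Suppose (i)--(iii) hold. If $w_N(h)>t$, then the $\ell$ largest values exceed $t(1-\de)>\ep$.
They are not counted in $S_h(\Si,\ep)$, and so $J(t,1-\de)\geq1$.

Conversely, suppose $J(t+\de,1+\de)\geq1$. The $\ell$ values in question exceed $2\ep$.
Throughout $\tri_N$ they stay above $\ep$ and in $\Gamma(t,1+\de)$, and by (ii) no other value
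exceeds $\ep$. Hence $w_N>t$ throughout $\tri_N$.

Two different sets counted by $J=J(t,y)$ involve between $\ell+1$ and $2\ell$ configurations,
all $ty$-heavy at $h$. So $\EE J(J-1)=O(p_N^{\ell+1})$ by (\ref{tail}), and
$\PP(J\geq1)=\EE J+o(1/N)$. By Proposition 2.1(a), (c), dominated convergence and (\ref{psi}),
$$N\EE J\to y^{-\ell}\psi(h,t).$$
Here, for $\ell=2$, the omitted terms with a repeated configuration are
$O(\max_\si\la_h^N(\si))$, which is exponentially small. Thus the lower and upper limits of the
quantity in the proposition lie between $(1+\de)^{-\ell}\psi(h,t+\de)$ and
$(1-\de)^{-\ell}\psi(h,t)$. Let $\de\to0$.

\begin{Prop}
With $t$ and $\eta$ as above, if $|h-h'|\geq N^{-1/2+\eta}$ then
$$\PP(w_N(h)>t,\ w_N(h')>t)=O(N^{-2}).$$
\end{Prop}

\pf By Proposition 2.2 we may assume that $\sum X_h$ and $\sum X_{h'}$ are at least $\frac12$.
Then $\ell$ configurations are $t/2$-heavy at $h$, and $\ell$ are $t/2$-heavy at $h'$. By
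(\ref{tail}), the probability that this happens with $2\ell$ distinct configurations is
$O(p_N^{2\ell})=O(N^{-2})$.

Otherwise some $\si$ is $t/2$-heavy at both fields. By (\ref{sep}), one of $|D_h(\si)|$ and
$|D_{h'}(\si)|$ is at least $cN^{1/2+\eta}$. By (\ref{hoef}) and (\ref{tail}), this has
probability at most $C\exp(-cN^{2\eta})$.\\

Let $t_*(h)$ be the solution of $2\psi(h,t)=d$. For $\al=1$ it is $2/(2+d\,s(h))$.

\begin{theorem}
Let the samples for different $N$ be independent.
\begin{itemize}
\item[(a)] Almost surely, for every $h\in\RR^d$, we have $w^*(h)\geq t_*(h)$, and the sequence
$\{G_{N,h}\}$ does not converge.
\item[(b)] Let $0<t<1/\ell$, and let $V$ be a nonempty open set with $\inf_V\psi(\cdot,t)<d/2$.
Then almost surely
$$\dim\{h\in V:w^*(h)\leq t\}=d-2\inf_{h\in V}\psi(h,t).$$
\end{itemize}
\end{theorem}

\pf Fix $t$ and a cube $B$, and put $U=\{h\in B:w^*(h)\leq t\}$.

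{\bf Firstly}, suppose that $\psi(\cdot,t)>m>0$ on $B$. We show that almost surely $U$ is empty
if $2m>d$, and $\dim U\leq d-2m$ otherwise. Choose $t'>t$ with $\psi(\cdot,t')>m$ on $B$. Then
$U$ is contained in the union over $j$ of the sets
$$U_j=\{h\in B:w_N(h)\leq t'\text{ for all }N\geq j\}.$$
Cover $B$ by $O(r^{-d})$ balls of radius $r=n^{-1/2-\eta}$ with centers in $B$. For large $j$ and
$n\geq j$, Proposition 4.1 and independence show that a given ball meets $U_j$ with probability
at most
$$\prod_{N=j}^n(1-m/N)\leq C_jn^{-m}=C_jr^{2m/(1+2\eta)}.$$
Let $\theta\geq0$ exceed $d-2m/(1+2\eta)$. By Fatou's lemma, $r^\theta$ times the number of balls
meeting $U_j$ has lower limit zero almost surely as $n\to\infty$. So $\dim U_j\leq\theta$, and
$U_j$ is empty if $\theta=0$. Taking $\eta$ small proves the claim.

{\bf Secondly}, suppose that $\psi(\cdot,t)<m<d/2$ on $B$. We show that $\dim U\geq d-2m$ almost
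surely. Put $q_N(h)=\PP(w_N(h)>t)$. Take $j$ so large that $q_N\leq m/N\leq\frac12$ on $B$ for
$N\geq j$, and consider the martingales
$$Y_n(h)=\prod_{N=j}^n\frac{\mathbf 1_{\{w_N(h)\leq t\}}}{1-q_N(h)}.$$
The expectation $\EE Y_n(h)Y_n(h')$ is a product over $N$. Each factor is at most $(1-m/N)^{-1}$.
If $N^{-1/2+\eta}\leq|h-h'|$, the factor is at most $1+O(N^{-2})$, by Proposition 4.2. Therefore
$$\EE Y_n(h)Y_n(h')\leq C|h-h'|^{-2m/(1-2\eta)}.$$
Take $\eta$ small and $0<\theta<d-2m/(1-2\eta)$. By martingale convergence, the measures
$Y_n(h)\,dh$ on $B$ converge weakly almost surely to a measure $\chi_j$. Their masses are bounded
in $L^2$, so $\chi_j\neq0$ with positive probability. Lower semicontinuity and Fatou's lemma give
$$\EE\iint|h-h'|^{-\theta}\chi_j(dh)\chi_j(dh')<\infty.$$
Also, $\chi_j$ is carried by the closed set $\{h\in B:w_N(h)\leq t\text{ for all }N\geq j\}$,
which is contained in $U$. Since $\chi_j\leq2\chi_{j+1}$, the event that $\chi_j\neq0$ for some
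$j$ is a tail event, and so it has probability one. A set carrying a nonzero measure of finite
$\theta$-energy has dimension at least $\theta$. This proves the claim.

{\bf Finally}, apply the two claims with rational cubes and rational $m$. By the continuity of
$\psi$ they give (b). If $t<t_*(h)$ is rational, then $\psi(\cdot,t)>m>d/2$ on some rational cube
containing $h$. So the first claim gives $w^*\geq t_*$ everywhere. In particular every $\LL(h)$
contains a measure with an atom.

Since $\la_h$ has no atoms, it remains to show that $\la_h\in\LL(h)$ for all $h$. Fix $\ep>0$ and
cover $B$ by $O(n^{d/2})$ balls of radius $(2n)^{-1/2}$. By Proposition 2.3 and independence, the
probability that some ball has an $\ep$-heavy configuration for every $N\in(n,2n]$ is at most
$Cn^{d/2}(Cp_n)^n$. This is summable. So almost surely $\liminf_N\max_\si X_h(\si)=0$ for all $h$,
and Theorem 2.1 gives $\la_h\in\LL(h)$.\\

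\noindent{\bf Remark 4.1} For independent samples, Theorems 3.2 and 4.1 show that almost surely
the range of $\kappa$ is exactly $\{2,\ldots,d+2\}$ if $\al>1$, and exactly
$\{1,\ldots,\lfloor d/2\rfloor+1\}$ if $\al=1$. In the double exponential case, since $s$ has
maximum $\log2$, we also get almost surely
$$\inf_{h\in\RR^d}\ \limsup_{N\to\infty}\ \max_\si G_{N,h}(\si)=\frac{2}{2+d\log2}.$$

\section*{Appendix}

\noindent{\it Proof of Proposition 2.1 for $\al>1$:} Put $\rho=(\al s)^{1/\al}$. Then
$\be=\rho^{\al-1}$, $\be\rho=\al s$ and $\rho\nabla\be=(\al-1)\nabla s$. From the definition of $a_N$,
\begin{equation}\label{an}
\log a_N=(\al-1)Ns+O(\log N),\qquad\nabla\log a_N=(\al-1)N\nabla s+O(1).
\end{equation}
A change of variables gives $\gamma_{h,\si}(x)=g(\log x-\log\la_h^N(\si))$, where
$$g(y)=\frac{e^y}{\be}\,\phi_N\Big(\frac{y+\log a_N}{\be}\Big)
=\frac{2}{\sqrt{2\pi Nv_0}}\exp\Big\{-Nf\Big(\frac{y+\log a_N}{\be N}\Big)\Big\}$$
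and $f(z)=|z|^\al/\al-\be z+(\al-1)s$. The function $f$ is convex, with $f(\rho)=f'(\rho)=0$ and
$f''(\rho)=\be^2/v_0$. In particular $f\geq0$, which gives (a).

Put $\tilde g(y)=\sqrt N\,g(Ns+y\sqrt N)$. By (\ref{an}), the argument of $f$ here is
$\rho+(y+o(1))/(\be\sqrt N)$, with an error term that does not depend on $y$. Taylor's formula gives
\begin{equation}\label{loc}
\tilde g(y)\to\frac{2}{\sqrt{2\pi v_0}}\,e^{-y^2/(2v_0)}
\end{equation}
locally uniformly in $y$. The convexity of $f$ then gives $\tilde g(y)\leq Ce^{-c|y|}$. So
(\ref{loc}) holds uniformly on $\RR$ and in $L^1$. With $\zeta=-h\cdot D_h(\si)/\sqrt N$,
(\ref{ent}) yields
$$\gamma_{h,\si}(x)=p_N\,\tilde g\Big(\zeta+\frac{\log x+O(1)}{\sqrt N}\Big),$$
and (b) follows.

Under $\la_h(\,\cdot\,|A)$, the variable $\zeta$ is asymptotically centered Gaussian with variance
$v-v_0$, which may be zero. This remains true along sequences $h_N\to h$, so the limits below are
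uniform on $B$. Averaging the limit in (\ref{loc}) against this Gaussian law gives
$2/\sqrt{2\pi v}=\nu$, which is (c). With $\Phi$ the standard normal distribution function,
$$\EE X_h(\si)\mathbf 1_{\{X_h(\si)\leq\ep\}}
=\la_h^N(\si)\int_{-\infty}^{\zeta+o(1)}\tilde g(y)\,dy
=\la_h^N(\si)\big(2\Phi(\zeta/\sqrt{v_0})+o(1)\big).$$
The limit law of $\zeta$ is symmetric, so the last factor has limiting mean one. This is (d).

Lastly, (\ref{ent}) and (\ref{an}) give
\begin{align*}
\log X_h&=h\cdot D_h-\be(H_N+N\rho)+O(\log N),\\
\nabla_h\log X_h&=D_h-(H_N+N\rho)\nabla\be+O(1).
\end{align*}
By the first line, $|H_N+N\rho(h)|\leq C(|D_h|+|\log X_h|+\sqrt N)$. Along the segment from $h$ to
$h'$, both $D$ and $N\rho$ change by at most $CNr$. Integrating the second line along this segment
gives (e).

\end{document}
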